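\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\W}{\mathscr{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[A square-root law for the depth of residual networks]{A square-root law for the depth selected by residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

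\begin{document}

\begin{abstract}
We study residual networks with $N$ layers and a fixed step size, trained with weight decay and with the cross-entropy risk summed over all layers. For the associated neural ODE, optimal controls have maximal amplitude up to a time of order $\log\log N$, and then vanish. We prove that the network itself obeys a different law. For every binary dataset and every step size, the number of nonzero layers of any global minimizer is of order exactly $\sqrt{N/\log N}$. This holds for leaky ReLU blocks of any width and for ReLU blocks of width one, and the upper bound holds for all ReLU blocks. For the leaky ReLU we also show that the final features align with the readout direction. With the hinge loss and wide blocks, on the other hand, the selected depth stays bounded and the risk vanishes exactly.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

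{\small\noindent{\bf Keywords.} Residual networks; Neural ODEs; Sparsity; Weight decay; Optimal control; Turnpike property.

\noindent{\bf AMS Subject Classification.} 49J15; 49M25; 68T07; 93C55.}

\section{Introduction}

\subsection{Motivation}
The Lasso lets the training problem decide which features to keep. One would like the depth of a network to be decided in the same way. Esteve-Yag\"ue and Geshkovski \cite{EG} found a mechanism for this in continuous time. If the empirical risk of a neural ODE is integrated over $[0,T]$, and the controls are bounded and penalized in $L^1$, then an optimal control has maximal amplitude up to a stopping time $T^*$ and is zero afterwards. They read $T^*$, divided by the step size, as the number of layers that a residual network (ResNet) retains.

Their proof reparametrizes time, which cannot be done in a network. In this paper we determine how many layers the network does retain.

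\subsection{Supervised learning}
We are given inputs $x^{(i)}\in\R^d$ with labels $y^{(i)}\in\{-1,1\}$, for $i\in[n]:=\{1,\dots,n\}$, and a unit readout vector $P\in\R^d$. To features $\x=(\x_i)_{i\in[n]}$ we associate the \emph{margins} $y^{(i)}\ip{P}{\x_i}$ and the empirical risk
\begin{equation}\label{eq:risk}
\E(\x):=\frac1n\sum_{i=1}^n\ell\big(y^{(i)}\ip{P}{\x_i}\big).
\end{equation}
Unless stated otherwise, $\ell(s)=\log(1+e^{-s})$ is the binary cross-entropy.

\subsection{An optimal control perspective}
We use the standard residual block with $H$ hidden neurons, together with weight decay:
\begin{equation}\label{eq:block}
f(x,u):=\sum_{\beta=1}^Hv_\beta\,\sigma\big(\ip{w_\beta}{x}+b_\beta\big),\qquad
\W(u):=\frac12\sum_{\beta=1}^H\big(|v_\beta|^2+|w_\beta|^2+b_\beta^2\big).
\end{equation}
Here $u=(v_\beta,w_\beta,b_\beta)_{\beta\in[H]}$, the norm $|\cdot|$ is Euclidean, and $\sigma$ is positively homogeneous. Multiplying $u$ by $\sqrt\lambda$ multiplies both $f$ and $\W$ by $\lambda$. Weight decay therefore acts as an $\ell^1$ penalty on the neurons \cite{NTS}. The counterpart of the problem of \cite{EG} is
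\begin{equation}\label{eq:ode}
\inf_{\W(u(\cdot))\le M}\int_0^T\big(\E(\x(t))+\W(u(t))\big)\diff t,\qquad
\dot\x_i=f(\x_i,u),\quad\x_i(0)=x^{(i)}.
\end{equation}

\subsection{The role of the step size}\label{sec:step}
A ResNet is the Euler scheme for \eqref{eq:ode} with a fixed step $h$ and $N=T/h$ layers. The following heuristic indicates why its depth need not be $T^*/h$.

Take one scalar input $x^0=1$ with label $1$, and layers $x^{k+1}=(1+\mu_k)x^k$ of cost $\mu_k$. Two layers of cost $\mu/2$ amplify more than one layer of cost $\mu$, by $\mu^2/4$. The price of the extra layer is one more term $h\E$ in the running cost. One thus expects $\mu_k^2$ to be comparable to $h\E(x^k)$. Near the end of the network, $h\E$ is about $1/(N\log N)$ and the margin is about $\log N$. Gaining the last unit of margin costs $1/\log N$, and so takes about $\sqrt{N/\log N}$ layers.

For a general dataset it is not clear that this mechanism operates at all. Splitting a shear gains nothing, and splitting a contraction loses.

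\subsection{Our contributions}
We prove that the count is nevertheless correct for every dataset.
\begin{itemize}
\item Every global minimizer has $O(\sqrt{N/\log N})$ nonzero layers. For leaky ReLU blocks, and for ReLU blocks of width one, a matching lower bound holds (Theorem \ref{thm:main}).
\item The neural ODE stops at a time of order $\log\log T$ (Proposition \ref{prop:ode}). It predicts the total weight of the network up to an additive constant, and misses its depth by two exponentials.
\item A bounded depth can be recovered by changing the loss. With the hinge loss and $H\ge n$, the risk is exactly zero after a number of layers bounded independently of $N$ (Theorem \ref{thm:hinge}).
\end{itemize}

\subsection{Outline}
Section \ref{sec:main} contains the statements, a discussion and related work. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:end} lists open questions.

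\section{Main result}\label{sec:main}

\subsection{Setup}
Fix $h>0$, $M\in(0,+\infty]$ and $H\ge1$. We consider the ResNet
\begin{equation}\label{eq:resnet}
\x_i^{k+1}=\x_i^k+hf(\x_i^k,u^k)\quad\text{for }0\le k<N,\qquad\x_i^0=x^{(i)},
\end{equation}
and the training problem
\begin{equation}\label{eq:J}
\min_{\W(u^k)\le M}\J_N(u),\qquad
\J_N(u):=h\sum_{k=1}^N\E(\x^k)+h\sum_{k=0}^{N-1}\W(u^k).
\end{equation}
Minimizers exist because $\J_N$ is continuous and coercive. The choice $M=+\infty$ is plain weight decay. A coefficient in front of the penalty can be absorbed by changing $h$ and $M$.

\begin{assumption}[The dataset]
We have $d\ge2$, the inputs are distinct, and both labels occur.
\end{assumption}

\begin{assumption}[The activation]
We have $\sigma(z)=\max\{\alpha z,z\}$ for some $\alpha\in[0,1)$.
\end{assumption}

These assumptions are in force throughout. Constants $c,C>0$ may depend on the dataset and on $P,\alpha,H,h,M$. They never depend on $N$, on the layer or on the minimizer.

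\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $N$ be large enough and let $u$ be any global minimizer of \eqref{eq:J}. There is an integer $K$ such that
\[
u^k\ne0\quad\text{for }k<K,\qquad u^k=0\quad\text{for }k\ge K,
\]
and the following hold.
\begin{enumerate}
\item[(i)] The depth and the final risk satisfy
\[
K\le C\sqrt{\frac{N}{\log N}},\qquad \frac{c}{N\log N}\le\E(\x^K)\le\frac{C}{N\log N}.
\]
\item[(ii)] If $\alpha>0$ or $H=1$, then
\[
K\ge c\sqrt{\frac N{\log N}}.
\]
\item[(iii)] The weights satisfy
\[
h\sum_k\W(u^k)=\frac2{1+\alpha}\log\log N+O(1),\qquad\sum_k\W(u^k)^2\le C.
\]
\item[(iv)] If $\alpha>0$, then $\x_i^K/|\x_i^K|\to y^{(i)}P$ as $N\to\infty$, for every $i\in[n]$.
\end{enumerate}
\end{theorem}

\textit{Sketch of the proof.}
We introduce a modified area spanned by two states, and bound sharply its growth through an arbitrary layer (Lemma \ref{lem:area}). Comparison with an explicit network shows that a minimizer loses only a bounded amount in this inequality, summed over all its layers. This gives (iii). A second competitor, which turns the data slowly while amplifying it, shows that the loss in the later layers tends to zero. This gives (iv). The depth is then determined by two local operations. Merging consecutive layers cannot improve a minimizer, so they are not too small. Splitting a layer cannot improve it either. Since the last layers turn out to be expanding, they are not too large.

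\subsection{Comparison with the neural ODE}
The sparsity theorem of \cite{EG} carries over to \eqref{eq:ode}, and our area inequality identifies the stopping time.

\begin{proposition}\label{prop:ode}
Let $M<+\infty$ and let $u$ be a minimizer of \eqref{eq:ode}, if there is one. Then $\W(u(t))=M\,1_{[0,T^*]}(t)$ for a.e.\ $t$, where
\[
MT^*=\frac2{1+\alpha}\log\log T+O(1)\qquad\text{as }T\to\infty.
\]
\end{proposition}

In continuous time, the constraint is saturated whenever the control is nonzero. In the network, by Theorem \ref{thm:main}(iii), it is saturated in a bounded number of layers only.

The next result shows that the network does have a finite-time turnpike property if the loss has a corner at its minimum.

\begin{theorem}\label{thm:hinge}
Let $\ell(s)=(1-s)_+$ and $H\ge n$. For $N$ large enough, every global minimizer of \eqref{eq:J} satisfies $u^k=0$ and $\E(\x^k)=0$ for all $k\ge C$.
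\end{theorem}

\subsection{Discussion}

\begin{remark}[Order of limits]
Theorem \ref{thm:main} holds for every fixed $h$, however small. It does not conflict with the convergence of ResNets to neural ODEs as $h\to0$ with $T$ fixed, nor with the theorem of \cite{EG}. It shows that $T^*/h$ does not estimate the depth when layers are added at a fixed step size.
\end{remark}

\begin{remark}[Small layers]
The layers that we exhibit in the proof of (ii) have $\W(u^k)\le C(N\log N)^{-1/2}$. The theorem concerns exact sparsity, as results on Lasso supports do. Networks with $O((\log\log N)^3)$ nonzero layers come within $O(1)$ of the minimum of $\J_N$ (Lemma \ref{lem:amp}).
\end{remark}

\begin{remark}[The dynamics]
Blocks with two weight matrices were left open in \cite[Remark 3]{EG}. The penalty $\W$ is a Euclidean version of the symmetric one suggested there. For the dynamics and the $\ell^1$ penalty that are treated in \cite{EG}, the exponent $1/2$ remains sharp in the worst case; see Remark \ref{rem:EG}.
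\end{remark}

\subsection{Related work}
Attaching a loss to every layer is known as deep supervision \cite{Lee}. Its link with turnpike theory is developed in \cite{EGPZ,GZ} for neural ODEs, and in \cite{FHS,PHFF} for ResNets and early exits. Turnpike estimates bound the number of layers that are far from a steady state, which does not bound the number of nonzero layers. Exact temporal sparsity was obtained in continuous time in \cite{EG}, and is studied for semiautonomous neural ODEs in \cite{JG}. That nonsmooth tracking terms can force exact arrival in finite time goes back, for linear systems, to \cite{GSZ}. We are not aware of an earlier sharp estimate for the number of nonzero layers of a nonlinear ResNet. The relation between trained ResNets and ODEs as $h\to0$ is examined in \cite{TvG,SAP,MWSB}. Blocks of width one are the model of \cite{LJ,RZ}.

The idea that weight decay in a very deep network charges for each amplified direction underlies the bottleneck rank of \cite{Jacot}; see \cite{Boix} for ResNets. Lemma \ref{lem:area} is a two-point nonlinear inequality in this spirit. Theorem \ref{thm:main}(iv) is a directional form of neural collapse \cite{PHD}.

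\section{Proofs}\label{sec:proofs}

We first prove global estimates for minimizers (Proposition \ref{prop:apriori}), and then Theorem \ref{thm:main}. The two remaining results are proved in Section \ref{sec:rest}.

We append a last coordinate equal to $1$ to every state, and identify $\R^d$ with $\R^d\times\{0\}$. In a minimizer, the incoming and outgoing weights of each neuron have equal norms, since otherwise rescaling them would lower $\W$. All our competitors are balanced in this way too. A layer is therefore a map $x\mapsto x+g(x)$, where
\[
g(x)=\sum_{\beta=1}^Hm_\beta\,v_\beta\,\sigma(\ip{a_\beta}{x}),
\]
with $m_\beta\ge0$ and with \emph{unit} vectors $a_\beta\in\R^{d+1}$, $v_\beta\in\R^d$. Its cost is its \emph{mass} $\mu=\sum_\beta m_\beta=h\W(u)$, and it is admissible if $\mu\le hM$. The map $g$ is positively homogeneous on $\R^{d+1}$, and
\begin{equation}\label{eq:lip}
|g(x)|\le\mu|x|,\qquad|g(x)-g(z)|\le\mu|x-z|.
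\end{equation}
The cross-entropy satisfies
\begin{equation}\label{eq:loss}
|\ell''|\le|\ell'|\le\ell\quad\text{on }\R,\qquad|\ell'|\ge\ell/2\quad\text{on }[0,+\infty).
\end{equation}
In particular, moving each state by at most $\delta$ changes $\E$ by a factor between $e^{-\delta}$ and $e^\delta$.

We write $L:=\log N$ and $y_i:=y^{(i)}$. For a minimizer with layers $g^k$ of mass $\mu_k$, we put
\[
\gamma_i^k:=y_i\ip{P}{\x_i^k},\quad \E_k:=\E(\x^k),\quad s_k:=\sum_{l<k}\mu_l,\quad r_k:=\sum_{l\ge k}\mu_l,\quad S_k:=h\sum_{l=k+1}^N\E_l.
\]
Thus $r_k+S_k$ is the cost incurred after the state $\x^k$, and $\J_N(u)=r_0+S_0$. We always take $N$ large.

\subsection{Preliminary results}

\begin{lemma}\label{lem:order}
For any loss, let $K$ be the first index in $\{0,\dots,N\}$ at which $\E_k$ is minimal. Then $\mu_k>0$ exactly when $k<K$, and
\begin{equation}\label{eq:trunc}
r_k\le hN(\E_k-\E_K)\qquad\text{for all }k.
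\end{equation}
\end{lemma}

\begin{proof}
Setting all layers from $k$ on to zero changes $\J_N$ by at most $-r_k+hN(\E_k-\E_K)$. This gives \eqref{eq:trunc}, and in particular $r_K=0$. If $\mu_k=0$ for some $k<K$, moving this layer to the end of the network lowers $\J_N$ by $h(\E_k-\E_K)>0$.
\end{proof}

For a unit vector $w\in\R^d$, the two \emph{amplifiers along $w$} of mass $\tau$ are the layers $g(x)=\pm\tau w\,\sigma(\pm\ip wx)$. They multiply $\ip wx$ by $1+\tau$ on one side of $w^\perp$ and by $1+\alpha\tau$ on the other. Their composition is a linear map, which we call a \emph{stretch}. It has mass $2\tau$ and multiplies $\ip wx$ by
\begin{equation}\label{eq:stretch}
(1+\tau)(1+\alpha\tau)\ge e^{(1+\alpha)\tau-\tau^2}.
\end{equation}

\begin{lemma}\label{lem:sep}
Finitely many admissible layers make all margins at least $1$.
\end{lemma}

\begin{proof}
Fix a unit vector $w\in\R^d$ orthogonal to $P$. After a generic small stretch, the numbers $\ip w{\x_i}$ are distinct. Layers proportional to $P\sigma(\pm\ip wx+b)$ preserve these numbers, so their effects add up. Since $\sigma(z)+\alpha\sigma(-z)=(1-\alpha^2)z_+$, the sum of these effects can take any prescribed values along $P$ at the $n$ points. Large coefficients can be spread over several layers.
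\end{proof}

\begin{lemma}\label{lem:amp}
Fix $0<\varepsilon\le\min\{1,hM\}$. Consider a state, possibly depending on $N$, in which the smallest margins $\gamma_+$ and $\gamma_-$ of the two classes satisfy $1\le\gamma_\pm\le L^{o(1)}$. It can be continued by $O((\log L)^3)$ admissible layers, followed by zero layers, with total mass at most
\[
\frac1{1+\alpha}\log\frac{L^2}{\gamma_+\gamma_-}+7\varepsilon+o(1).
\]
The running cost of this continuation over $N$ layers is $O(1)$, and it is $o(1)$ if $\gamma_\pm\to\infty$.
\end{lemma}

\begin{proof}
At step $j\ge1$, apply the amplifier along $P$ of mass $\tau_j=\varepsilon j^{-2/3}$ that favors the class with the smaller minimal margin. Stop when all margins exceed $L+\log L$.

Each step moves the logarithm of the ratio of the two minimal margins in the direction of $0$, by an amount between $(1-\alpha)\tau_j/2$ and $\tau_j$. This logarithm enters $[-\varepsilon,\varepsilon]$ after a mass $o(\log L)$, hence before we stop, and it remains there. The final product of the two minimal margins is thus at most $L^2e^{3\varepsilon+o(1)}$. The bound on the mass follows from \eqref{eq:stretch} and $\sum_j\tau_j^2\le4\varepsilon$.

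After $j$ steps all margins are at least $c\min\{\gamma_+,\gamma_-\}\exp(c\varepsilon j^{1/3})$. As $\ell(s)\le e^{-s}$, this bounds the number of steps and their running cost as claimed. The zero layers contribute at most $hNe^{-L-\log L}=h/L$.
\end{proof}

For nonzero $x,z\in\R^{d+1}$ forming an angle $\theta\in[0,\pi]$, define
\begin{align*}
G(x,z)&:=|x||z|\sin\min\{\theta,\pi/2\}=|x|\dist(z,\R_+x),\\
\rho(\theta)&:=\sqrt{1+\alpha^2+2\alpha\max\{-\cos\theta,0\}},
\end{align*}
and let $G=0$ if one of the vectors vanishes. Note that $1\le\rho\le1+\alpha$. If $\alpha>0$, the upper bound is attained only at $\theta=\pi$. The following inequality is our main tool. It holds for layers of any mass.

\begin{lemma}\label{lem:area}
For any layer $g$ of mass $\mu$,
\[
G\big(x+g(x),z+g(z)\big)\le\Big(1+\frac{\mu\rho(\theta)}2\Big)^2G(x,z).
\]
\end{lemma}

Let $G_{ij}^k$ and $\theta_{ij}^k$ refer to the pair $(\x_i^k,\x_j^k)$. If $y_i\ne y_j$ and both margins are positive, the hyperplane $P^\perp$ separates $\x_j^k$ from the ray through $\x_i^k$. Hence
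\begin{equation}\label{eq:Gmargin}
G_{ij}^k\ge|\x_i^k|\,\gamma_j^k\ge\gamma_i^k\gamma_j^k.
\end{equation}
When $G^K_{ij}>0$, Lemma \ref{lem:area} shows that all $G_{ij}^k$ are positive, and that
\begin{equation}\label{eq:deficit}
\delta_{ij}^k:=(1+\alpha)\mu_k-\log\frac{G_{ij}^{k+1}}{G_{ij}^k}
\ge\big(1+\alpha-\rho(\theta_{ij}^k)\big)\mu_k+c\min\{\mu_k,\mu_k^2\}.
\end{equation}

\begin{proposition}\label{prop:apriori}
Every minimizer satisfies $\gamma_i^K\ge(1-o(1))L$ for all $i$, and
\[
r_0=\frac{2\log L}{1+\alpha}+O(1),\qquad S_0\le C,\qquad\sum_k\mu_k^2\le C,\qquad\max_{i,k}|\x_i^k|\le CL.
\]
Moreover $\sum_k\delta_{ij}^k\le C$ whenever $y_i\ne y_j$.
\end{proposition}

\begin{proof}
Lemmas \ref{lem:sep} and \ref{lem:amp} give $(1+\alpha)\J_N(u)\le2\log L+C$. Since $hN\E_K\le\J_N(u)$, the bound on the final margins follows. For $y_i\neq y_j$ we then have $G_{ij}^K\ge(1-o(1))L^2$ by \eqref{eq:Gmargin}. Summing the definition of $\delta^k_{ij}$,
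\[
\sum_k\delta_{ij}^k+(1+\alpha)S_0=(1+\alpha)\J_N(u)-\log G_{ij}^K+\log G_{ij}^0\le C.
\]
Together with \eqref{eq:deficit}, this proves all claims except the bound on the states. For that one, homogeneity and \eqref{eq:lip} show that a layer of mass $\mu$ multiplies $\dist(\x_j,\R_+\x_i)$ by at most $e^\mu$. At layer $k$ this distance is therefore at least $cLe^{-r_k}$. On the other hand, $G_{ij}^k\le Ce^{(1+\alpha)s_k}\le CL^2e^{-r_k}$. Dividing gives $|\x_i^k|\le CL$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:area}]
By homogeneity we take $|x|=|z|=1$. Let $x',z'$ be the images and $\theta'$ their angle. We may assume $G':=G(x',z')>0$, so that $\theta>0$. For a unit vector $a$, the numbers $s=\ip ax$ and $t=\ip az$ satisfy
\begin{equation}\label{eq:gram}
s^2+t^2-2st\cos\theta\le\sin^2\theta,
\end{equation}
because the Gram determinant of $x,z,a$ is nonnegative. For unit vectors $p,q$ we have
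\begin{equation}\label{eq:test}
\ip p{x'}+\ip q{z'}\le\ip px+\ip qz+\mu\max_{|a|=1}|\sigma(s)p+\sigma(t)q|.
\end{equation}

\textbf{Case 1: $\theta\ge\pi/2$.} Let $p=x'/|x'|$, and let $q$ point to $z'$ from the nearest point of $\R_+x'$. Then $\ip pq\le0$ and $\ip p{x'}\ip q{z'}=G'$. If $st\ge0$, then $|\sigma(s)p+\sigma(t)q|^2\le s^2+t^2\le1$ by \eqref{eq:gram}. If $s>0>t$, this norm is at most $s-\alpha t\le|x-\alpha z|=\rho(\theta)$, and the case $t>0>s$ is symmetric. So \eqref{eq:test} gives $2\sqrt{G'}\le2+\mu\rho(\theta)$.

\textbf{Case 2: $\theta<\pi/2$.} Let $p,q$ form an angle $\omega\ge\pi-\theta$. If $st\ge0$, then $|\sigma(s)p+\sigma(t)q|\le|sp+tq|\le\sin\theta$ by \eqref{eq:gram}. If $st<0$, then $s^2+t^2\le\sin^2\theta$, and the norm is at most $\sqrt{1+\alpha^2}\sin\theta$. Furthermore,
\[
\ip px+\ip qz\le\tfrac12|p+q||x+z|+\tfrac12|p-q||x-z|=2\cos\tfrac{\omega-\theta}2\le2\sin\theta.
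\]
Thus $\ip p{x'}+\ip q{z'}\le(2+\mu\rho(\theta))\sin\theta$. It remains to choose $p,q$ so that the square of the left side is at least $4G'\sin\theta$, the left side being positive.

If $\theta'\ge\pi-\theta$, the directions of $x'$ and $z'$ will do. Otherwise, let $Q$ be the rotation by $\pi-\theta$ in the plane of $x',z'$, oriented from $x'$ to $z'$. Take $p$ along $x'+Q^{-1}z'$ and $q=Qp$. The square of the left side is then
\[
|x'+Q^{-1}z'|^2\ge4|x'||z'|\sin^2\tfrac{\theta+\theta'}2.
\]
With $\theta''=\min\{\theta',\pi/2\}$ we have $\sin^2\frac{\theta+\theta'}2\ge\sin^2\frac{\theta+\theta''}2\ge\sin\theta\sin\theta''$, which concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The existence of $K$ is Lemma \ref{lem:order}, and (iii) is part of Proposition \ref{prop:apriori}. We prove (i), (iv) and (ii), in this order.

\medskip
\noindent\textbf{Proof of (i).} Put
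\[
F_k:=hNL\,\E_k,\qquad\Delta_k:=F_k-F_K,\qquad\lambda_k:=\log(2+F_k),\qquad t_k:=Lr_k.
\]
Then $t_k\le\Delta_k$ by \eqref{eq:trunc}. Call $k$ \emph{good} if $\E_k\le N^{-1/3}$. Since $S_0\le C$, all but $CN^{1/3}$ indices are good, and $F_K\le CL$.

\textit{Step 1: the remaining cost.} Let $k$ be good. All margins of $\x^k$ are at least $L/4$, and $\lambda_k\le L$. Replace the layers from $k$ on by a bounded number of admissible stretches along $P$ with total factor $1+8\lambda_k/L$, followed by zero layers. If the network ends earlier, truncate this sequence. Its mass is at most $C\lambda_k/L$. No margin decreases, and in the end each has increased by at least $2\lambda_k$. By \eqref{eq:loss} the final risk is at most $e^{-\lambda_k}\E_k\le1/(hNL)$. Optimality gives
\begin{equation}\label{eq:tail}
t_k+LS_k\le C\lambda_k.
\end{equation}
In particular $r_k\le C$.

\textit{Step 2: merging.} We use Carath\'eodory's argument in the following form. A nonnegative combination of vectors in $\R^p$ can be rewritten with at most $p$ of them, without increasing the sum of the coefficients.

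Let $\nu:=nd+1$, let $k\le K-\nu$ be good, and suppose that $\mu:=r_k-r_{k+\nu}\le1/L$. The vector $\big(\sum_{l=k}^{k+\nu-1}g^l(\x_i^k)\big)_{i\in[n]}\in\R^{nd}$ can be produced by at most $\nu-1$ neurons of total mass at most $\mu$. Replace the $\nu$ layers by $\nu-1$ layers with at most one of these neurons each, and append a zero layer to the network.

By \eqref{eq:lip}, all old and new intermediate states are within $C\mu L$ of $\x^k$. The state $\x^{k+\nu}$ moves by at most $C\mu^2L$. So do the later states, since $r_k\le C$. One intermediate state has disappeared, and the final state is counted once more. By optimality and \eqref{eq:loss},
\begin{equation}\label{eq:merge}
h(\E_k-\E_K)\le C\mu L\,h\E_k+C\mu^2L\,S_k.
\end{equation}
Multiplying by $NL$ and using \eqref{eq:tail}, we get
\begin{equation}\label{eq:merge2}
t_k-t_{k+\nu}\ge c\min\bigg\{\frac{\Delta_k}{F_k},\sqrt{\frac LN\frac{\Delta_k}{\lambda_k}}\bigg\}.
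\end{equation}
This also holds, trivially, if $\mu>1/L$.

Let $B:=1+F_K$. Then $\Delta_k/F_k\ge\min\{1,t_k\}/(2B)$. We also have $\lambda_k(t_k+t_k^4)\le CB\Delta_k$. Indeed, recall that $t_k\le\Delta_k$ and $t_k\le C\lambda_k$. If $\Delta_k\le B$, the left side is at most $C\lambda_k^4\Delta_k\le CB\Delta_k$. Otherwise it is at most $C\lambda_k^5\le C\Delta_k$. Therefore \eqref{eq:merge2} implies
\begin{equation}\label{eq:phi}
t_k-t_{k+\nu}\ge\frac cB\varphi(t_k),\qquad\varphi(t):=\min\Big\{1,\,t,\,\sqrt{L(t+t^4)/N}\Big\}.
\end{equation}

\textit{Step 3: the last two layers.} We claim that $r:=r_{K-2}\ge N^{-3}$. Suppose not. Let $N':=N-K+1$ and
\[
A_1:=-\frac{h\ip{\nabla\E(\x^{K-2})}{g^{K-2}(\x^{K-2})}}{\mu_{K-2}},\qquad
A_2:=-\frac{h\ip{\nabla\E(\x^{K-2})}{g^{K-1}(\x^{K-2})}}{\mu_{K-1}}.
\]
Consider three competitors: delete $g^{K-1}$; double $g^{K-2}$; replace $g^{K-2}$ by the multiple of $g^{K-1}$ of mass $\mu_{K-2}$. The first two derivatives of $\E$ are bounded. Dividing the change in $\J_N$ by the mass of the modified layer, and using \eqref{eq:lip}, we obtain respectively
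\[
A_2\ge\frac1{N'}-CL^2r,\qquad A_1\le\frac1{N'+1}+CL^2r,\qquad A_2\le A_1+CL^2r.
\]
Hence $1/(N'(N'+1))\le CL^2N^{-3}$, which is false.

\textit{Step 4: counting.} As $\varphi$ is nondecreasing, \eqref{eq:phi} gives $\int_{t_{k+\nu}}^{t_k}\diff t/\varphi(t)\ge c/B$ for each good $k\le K-2-\nu$. These intervals lie in $[N^{-3},CL]$ and overlap at most $\nu$ times. Thus
\[
K\le CN^{1/3}+CB\int_{N^{-3}}^{CL}\frac{\diff t}{\varphi(t)}\le CB\sqrt{N/L}.
\]
Since $B\le CL$, we first obtain $K\le N/2$. Then \eqref{eq:tail} at $k=K$ reads $F_K/2\le C\log(2+F_K)$. So $B\le C$, which proves both upper bounds in (i).

\textit{Step 5: variations of a terminal layer.} Call a layer $k<K$ \emph{terminal} if $r_{k+1}\le1/L$. All states after it are within $O(1)$ of $\x^K$, so
\begin{equation}\label{eq:terminal}
\gamma_i^l\ge L/2\quad\text{and}\quad h\E_l\le\frac C{NL}\quad\text{for }l>k,\qquad S_k\le\frac CL.
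\end{equation}
Let $q_i:=\frac hn\sum_{l>k}|\ell'(\gamma_i^l)|$, so that $\sum_iq_i\le S_k$. Suppose that each $\x_i^{k+1}$ is moved by $\xi_i$ and the later layers are kept. By \eqref{eq:lip}, the later states move by $\xi_i+O(|\xi_i|/L)$. If $\max_i|\xi_i|\le\eta L$ with $\eta\le CL^{-2}$, it follows from \eqref{eq:loss} that $S_k$ changes by
\begin{equation}\label{eq:lin}
-\sum_iq_iy_i\ip P{\xi_i}+O(\eta/L).
\end{equation}
Define
\[
D_l(a):=\sum_iq_iy_i\,\sigma(\ip a{\x_i^l})\qquad\text{for }l\in\{k,k+1\}.
\]
Let $(m,a,v)$ be a neuron of layer $k$ with $m>0$. Decreasing $m$ infinitesimally and using \eqref{eq:lin} gives $\ip Pv\,D_k(a)\ge1-o(1)$. Let $\varsigma$ be the sign of $\ip Pv$. Rotating $v$ infinitesimally towards $\varsigma P$ keeps the mass, and shows that $|D_k(a)|\,|v-\ip PvP|=o(1)$. Since $|D_k(a)|\le CLS_k$, we conclude that
\begin{equation}\label{eq:neuron}
v=\varsigma P+o(1),\qquad\varsigma D_k(a)\ge1-o(1),\qquad S_k\ge c/L.
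\end{equation}
For $k=K-1$ the last bound gives $hN\E_K\ge c/L$. This completes the proof of (i).

\medskip
\noindent\textbf{Proof of (iv).} Let $\alpha>0$. It suffices to prove the limits along a subsequence of any given sequence of minimizers with $N\to\infty$.

\textit{Step 1: an almost collinear state.} Let $R:=\sqrt{\log L}$. The layers with $s_k\in[R,2R]$ have total mass at least $R-C$. By \eqref{eq:deficit} and Proposition \ref{prop:apriori}, one of them, say $k_0$, has $\theta_{ij}^{k_0}\to\pi$ for all pairs with $y_i\ne y_j$. We have $|\x_i^{k_0}|\le Ce^{s_{k_0}}$ and $G_{ij}^{k_0}\ge ce^{(1+\alpha)s_{k_0}}$, so
\[
ce^{\alpha R}\le|\x_i^{k_0}|\le Ce^{2R}.
\]
Along a subsequence, all the vectors $y_i\x_i^{k_0}/|\x_i^{k_0}|$ thus converge to the same unit vector $w\in\R^d$. Since $S_0\le C$, margins are bounded below, and hence $\ip Pw\ge0$. Let $i_+$ and $i_-$ minimize $|\x_i^{k_0}|$ within the two classes. Write $G^k$ and $\delta^k$ for this pair, so that $G^{k_0}=|\x_{i_+}^{k_0}||\x_{i_-}^{k_0}|$.

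\textit{Step 2: turning at no cost.} We claim that
\begin{equation}\label{eq:turn}
(1+\alpha)\,r_{k_0}\le\log(L^2/G^{k_0})+o(1).
\end{equation}
Fix a small $\varepsilon>0$. We build a competitor starting from $\x^{k_0}$, and follow the limits $z_i$ of $y_i\x_i/|\x_i^{k_0}|$.

First apply the layer $g(x)=\varepsilon P\sigma(\ip wx)$, after which $z_i$ equals $w+\varepsilon P$ or $w+\alpha\varepsilon P$. Next let $w=w_0,\dots,w_J=P$ be equally spaced on the shortest arc from $w$ to $P$. For $j=0,\dots,J-1$ in turn, stretch along $w_j$ by a total factor $\Lambda$. The $z_i$ stay in the cone spanned by $w$ and $P$, in which all inner products are nonnegative. Hence $\ip P{z_i}\ge\alpha\varepsilon$ throughout. Moreover, the value of $\ip{w_{j+1}}{z_i}$ after stage $j$ is at least $(\Lambda-1)\cos\frac\pi{2J}$ times the value of $\ip{w_j}{z_i}$ before it. Choosing $J$ and then $\Lambda$ large, we end with $\ip P{z_i}\ge e^{-\varepsilon}\Lambda^J$. By \eqref{eq:stretch}, using many small stretches, their total mass is at most $\frac2{1+\alpha}J\log\Lambda+\varepsilon$.

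The number of layers used so far does not depend on $N$, and their margins tend to infinity. Their running cost is thus $o(1)$. We finish with Lemma \ref{lem:amp}, for which there is room because $k_0\le N/2$. It applies with $\gamma_+\gamma_-\ge(1-o(1))e^{-2\varepsilon}\Lambda^{2J}G^{k_0}$. The total cost of the competitor after $\x^{k_0}$ is at most $\frac1{1+\alpha}\log(L^2/G^{k_0})+11\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, \eqref{eq:turn} follows.

\textit{Step 3: conclusion.} By the definition of $\delta^k$, \eqref{eq:turn} says that
\[
\sum_{k\ge k_0}\delta^k+\log(G^K/L^2)\le o(1).
\]
All final margins are at least $(1-o(1))L$. So \eqref{eq:Gmargin} and \eqref{eq:deficit} give $\x_{i_\pm}^K/L\to\pm P$ and
\begin{equation}\label{eq:small}
\max_{k\ge k_0}\mu_k\to0.
\end{equation}
Now let $y_i=y_{i'}\ne y_j$. If $\theta_{ii'}^k>\pi/2$, then one of $\theta_{ij}^k,\theta_{i'j}^k$ is at most $3\pi/4$. By \eqref{eq:deficit}, such layers have bounded total mass. Lemma \ref{lem:area} then gives
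\[
G_{ii'}^K\le C\exp\big(\sqrt{1+\alpha^2}\,r_0\big)=o(L^2),
\]
because $\sqrt{1+\alpha^2}<1+\alpha$. Therefore $\theta_{ii'}^K\to0$, which proves (iv).

\medskip
\noindent\textbf{Proof of (ii).} The terminal layers have total mass at least $1/L$. It thus suffices to show that the mass $\mu$ of any terminal layer $g=g^k$ satisfies
\begin{equation}\label{eq:goal}
\mu^2\le\frac C{NL}.
\end{equation}
Since $K<N$, we may insert one layer, dropping the last zero layer and its nonnegative running cost.

\textbf{Case 1: $\alpha>0$.} By \eqref{eq:small} we have $\mu=o(1)$. By (iv), it follows that $\x_i^k=y_i\gamma_i^kP+o(L)$ with $L/2\le\gamma_i^k\le CL$. For any neuron of $g$,
\[
D_k(a)=\sum_iq_i\gamma_i^k\,y_i\sigma(y_i\ip aP)+o(1).
\]
The sum has the sign of $\ip aP$ and modulus at most $C|\ip aP|$. So \eqref{eq:neuron} forces $\varsigma\ip aP\ge c$. Since the slopes of $\sigma$ are at least $\alpha$, every neuron increases every margin, and
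\[
g(\x_i^k)=y_ib_iP+o(\mu L)\qquad\text{with }b_i\ge c\mu L.
\]
In turn, $\varsigma y_i\ip a{g(\x_i^k)}\ge c\mu L$ for every neuron and every $i$.

Replace $g$ by two copies of $g/2$. The mass is unchanged, and $\x_i^{k+1}$ moves by
\[
\xi_i=\tfrac12\Big(g\big(\x_i^k+\tfrac12g(\x_i^k)\big)-g(\x_i^k)\Big).
\]
By the above, $y_i\ip P{\xi_i}\ge c\mu^2L$, while $|\xi_i|\le C\mu^2L$. Later states move by $\xi_i+O(|\xi_i|/L)$, so all their margins increase by at least $c\mu^2L$. By \eqref{eq:loss} and \eqref{eq:neuron}, this saves at least $c\min\{1,\mu^2L\}/L$. By \eqref{eq:terminal}, the new intermediate state costs at most $Ce^{C\mu L}/(NL)$. Hence
\[
\min\{1,\mu^2L\}\le Ce^{C\mu L}/N.
\]
The right side is $N^{-1+o(1)}$, so $\mu L\to0$. The same inequality now gives \eqref{eq:goal}.

\textbf{Case 2: $\alpha=0$ and $H=1$.} Here $g(x)=\mu v\sigma(\ip ax)$ with $\mu\le C$. Changing the signs of $P$ and of all labels if necessary, we assume $\varsigma=1$. We first show that the neuron is expanding, that is, $\ip av\ge c$.

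Since $S_0\le C$, we have $\gamma_i^k\ge-C$. By the monotonicity of $\sigma$, this gives $D_k(a+\eta P)\ge D_k(a)-C\eta/L$ for $\eta>0$. Replace $a$ by $(a+\eta P)/|a+\eta P|$ and let $\eta\downarrow0$ in \eqref{eq:lin}. We find $-\ip aP\,D_k(a)\le o(1)$, and so $\ip av\ge-o(1)$ by \eqref{eq:neuron}. Consequently
\[
D_{k+1}(a)=(1+\mu\ip av)D_k(a)\ge1-o(1).
\]
In particular, the $q_i$ with $y_i=1$ and $\ip a{\x_i^{k+1}}>0$ sum to at least $c/L$. All margins of $\x^{k+1}$ are at least $L/2$. Adding $\eta P$ to $a$ therefore decreases no term of $D_{k+1}$, and for some constant $c_0>0$,
\[
D_{k+1}(a+\eta P)\ge1+c_0\eta-o(1)\qquad\text{for all }\eta>0.
\]
On the other hand, insert the layer $L^{-2}P\sigma(\ip{a'}x)$ after $g$, where $|a'|=1$. By \eqref{eq:terminal} and \eqref{eq:lin}, optimality gives $D_{k+1}(a')\le1+o(1)$. Therefore
\[
1+c_0\eta\le|a+\eta P|+o(1)\le1+\eta\ip aP+\eta^2/2+o(1).
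\]
Taking $\eta=c_0$ yields $\ip av\ge c$.

Now let $\mu'>0$ solve $2\mu'+\ip av\mu'^2=\mu$, so that $\mu'\ge c\mu$. Two copies of $(\mu'/\mu)g$ realize exactly the same map as $g$, and save a mass of at least $c\mu^2$. They create the intermediate state $\tilde\x=\x^k+(\mu'/\mu)(\x^{k+1}-\x^k)$. Hence $c\mu^2\le h\E(\tilde\x)$. The margins of $\tilde\x$ are at least $cL$, so $\mu\le CN^{-c}$. Then $\tilde\x$ is within $o(1)$ of $\x^{k+1}$, and \eqref{eq:terminal} gives \eqref{eq:goal}. This concludes the proof of Theorem \ref{thm:main}.\qed

\begin{remark}[The architectures of \cite{EG}]\label{rem:EG}
Consider the Euler scheme for $w\sigma(x)+b$ or $\sigma(wx+b)$, with the $\ell^1$ penalty and the cross-entropy for any number of classes. Suppose that $\min\J_N=O(\log L)$. Then the states, the Lipschitz constants of compositions of layers, $S_0$ and $hN\E_K$ are all at most $L^C$. The competitors used for \eqref{eq:merge} and in Step 3 of the proof of (i) only require homogeneity in the control. Together with \eqref{eq:trunc}, they give
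\[
r_k-r_{k+\nu}\ge L^{-C}\min\big\{r_k,\sqrt{r_k/N}\big\},\qquad r_{K-2}\ge N^{-3},
\]
and hence $K\le\sqrt NL^C$.

The exponent is attained by $w\sigma(x)+b$ on the one-point dataset of Section \ref{sec:step}. There a minimizer has $x^{k+1}=(1+\mu_k)x^k$ and $\J_N\le\log L+C$, so that $\mu_k\le C$ and $L/2\le x^K\le CL$. The exact splitting at the end of Case 2 gives $\mu_k^2\le C(\log L)/N$ for all terminal layers. Thus $K=N^{1/2+o(1)}$.
\end{remark}

\subsection{Proofs of Proposition \ref{prop:ode} and Theorem \ref{thm:hinge}}\label{sec:rest}

\begin{proof}[Proof of Proposition \ref{prop:ode}]
The first part is the time change of \cite{EG}, carried out in one step. Let $T^*$ be the first time at which $\E(\x(t))$ attains its minimum $\E_*$. Reparametrize the trajectory on $[0,T^*]$ by $t\mapsto M^{-1}\int_0^t\W(u)$, using the control $u\sqrt{M/\W(u)}$, and then stay at rest. This costs
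\[
T\E_*+\int_0^{T^*}\Big(\frac{\W(u)}M\big(\E(\x)-\E_*\big)+\W(u)\Big)\diff t.
\]
This is strictly less than the cost of $u$, unless $\W(u)=M1_{[0,T^*]}$ almost everywhere.

For the upper bound on $T^*$, separate the data as in Lemma \ref{lem:sep}. Then alternate the flows of the two amplifiers along $P$, at full amplitude and for unit times, until all margins exceed $\log T$. This costs at most $\frac2{1+\alpha}\log\log T+C$, which bounds both $MT^*$ and $T\E_*$. In particular the margins at time $T^*$ are at least $(1-o(1))\log T$. Lemma \ref{lem:area} with $\mu\to0$ gives $\dot G_{ij}\le(1+\alpha)\W(u)G_{ij}$ almost everywhere. The lower bound on $T^*$ now follows from \eqref{eq:Gmargin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hinge}]
By Lemma \ref{lem:sep} we have $\J_N(u)\le C$, so the states are bounded. The margins of a state are at least $1-n\E$. If $\E$ is small, one layer containing both amplifiers along $P$, each of mass $2n\E$, therefore brings the risk to zero. Hence $r_l+S_l\le C\E_l$ whenever $\E_l$ is small enough.

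Fix a small $\varepsilon>0$. There is $k\le C/\varepsilon$ with $\E_k\le\varepsilon$. Then $r_k+S_k\le C\varepsilon$, and so $r_{k+1}\le C\E_{k+1}\le CS_k$. By Carath\'eodory's argument in $\R^n$, a single layer $g$ of mass at most $r_k$ satisfies $\ip P{g(\x_i^k)}=\sum_{l\ge k}\ip P{g^l(\x_i^k)}$ for all $i$. By \eqref{eq:lip}, applying it to $\x^k$ produces a risk of at most $\E_K+Cr_kr_{k+1}$. One more layer removes this risk, as above. Optimality gives
\[
S_k\le C(\E_K+r_kr_{k+1})\le C\Big(\frac1{N-k}+\varepsilon\Big)S_k.
\]
For $\varepsilon$ small and $N$ large, this forces $S_k=0$, and then $r_{k+1}=0$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

\subsection{Epilogue}
A running cost combined with weight decay does switch off almost all layers of a deep ResNet. With the cross-entropy, however, the number that remain is set by the second-order error of the Euler scheme, which the neural ODE does not see. In the cases covered by Theorem \ref{thm:main}(ii), its order is $\sqrt{N/\log N}$ whatever the data.

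\subsection{Outlook}
\begin{enumerate}
\item[\textbf{1.}] We have not proved the lower bound for $\alpha=0$ and $H\ge2$. In that case, Theorem \ref{thm:main}(iii) and the Cauchy--Schwarz inequality only give $K\ge c(\log\log N)^2$. The difficulty is that $\rho$ is constant, so Lemma \ref{lem:area} no longer forces the two classes into opposite directions.
\item[\textbf{2.}] With three or more classes, the features cannot be classified with a large margin while lying on a line through the origin. A substitute for $G$ would be needed.
\item[\textbf{3.}] The experiments in \cite{EG} use the midpoint scheme. For a scheme of order $p$, the heuristic of Section \ref{sec:step} suggests a depth $N^{1/(p+1)+o(1)}$ in the scalar example. We do not know whether this persists for general data, where neurons need not commute.
\end{enumerate}

\end{document}
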